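# Distributed Model Predictive Control for Convex Cooperative Tasks under Arbitrary Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**—Köhler, Müller and Allgöwer proved stability of a distributed model predictive control (MPC) scheme for periodic cooperation of nonlinear agents on a fixed graph. We extend this guarantee to objectives whose terms, and the links that carry them, switch forever, with no dwell time and no bound on outages. We assume fixed constraints, tracking costs of quadratic type, and convex terms that share a minimizer and satisfy a regularity condition. If the weight on reference changes exceeds an explicit threshold, the unmodified scheme keeps every cooperative trajectory stable and converges to one periodic trajectory that solves all persistent tasks. With a growing scaling factor, the regularity condition can be dropped. For synchronization of $m$ agents with a common reference set and bounded degrees, a weight of order $m$ suffices. This order is optimal: with a smaller weight, arbitrarily slow switching destabilizes a network of linear agents.

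## I. Introduction

Links between mobile agents appear and disappear, and the network may be disconnected at every instant. For simple averaging rules with bidirectional links, this does little harm. Agreement is reached as long as the links that recur form a connected graph, however long the gaps are [1], [2]. It is natural to ask for the same guarantee for nonlinear, constrained agents with a periodic task.

Köhler, Müller and Allgöwer [3] designed a distributed MPC scheme for such agents, building on MPC for tracking [4] and on their sequential scheme [5]. The agents optimize artificial references together with their inputs. The cost consists of a tracking cost, a cooperation objective and a penalty on changing the references. The main result [3, Thm. 3] is asymptotic stability of the set of cooperative trajectories, which is exponential under quadratic bounds [3, Thm. 4]. Both theorems assume a fixed graph. For topologies that keep changing, [3, Sec. VII] retains recursive feasibility but gives no asymptotic guarantee.

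Other predictive schemes treat changing graphs by different means. In [6], integrator agents reach consensus through convex hull arguments. This approach is developed further in [7], which allows directed graphs but imposes hull constraints and connectivity over windows of bounded length. In [8], a consensus protocol generates periodic references for constrained linear agents, and local controllers track them. Contracts between neighbours provide collision avoidance under plug-and-play operation in [9]. The joint optimization of inputs and a consensus point in [10] concerns linear agents on a fixed graph. We know of no convergence result under unrestricted switching in which nonlinear agents optimize their references jointly with their inputs.

The difficulty is that the optimal cost can increase at every switch, so it is no longer a Lyapunov function. We instead view the references as a perturbed proximal iteration, bound its total variation, and apply a small-gain argument. We keep the constraints fixed, use tracking costs of quadratic type and, as in [3], assume that the optimization problems are solved exactly. The contributions are as follows.

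- For regular convex terms with a common minimizer and a sufficiently large penalty weight, the scheme of [3] is stable and convergent under every switching signal. Under quadratic growth, convergence is exponential in the number of completed rounds (Theorem 1).
- With a growing scaling factor, stability and convergence hold without the regularity condition (Theorem 2).
- For synchronization with a common reference set and bounded degrees, the worst-case threshold for the weight is of exact order $m$ (Proposition 1 and Theorem 3).
- For non-convex objectives, the convergence to a single trajectory asserted in [3, Thm. 3] can fail even on a fixed graph (Proposition 2).

On a fixed graph, the set stability in [3] also covers small weights and non-convex objectives, which our theorems exclude. Propositions 1 and 2 show that our conclusions are false in that generality.

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $|y|_{\mathcal A}$ for the distance from $y$ to $\mathcal A$, and $\partial$ for the convex subdifferential. For a vector with one block per agent, $\|y\|_1=\sum_i\|y_i\|$. Round brackets indicate closed-loop time, and square brackets indicate a position along a predicted or periodic trajectory. A $T$-periodic trajectory is identified with the vector of its $T$ samples. The shift $(Sy)[k]=y[k+1]$ is orthogonal and acts on each agent's block separately.

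## II. Multi-agent system

Agent $i\in\{1,\dots,m\}$ has dynamics

$$x_i(t+1)=f_i(x_i(t),u_i(t))$$

and output $h_i(x_i,u_i)$, where $f_i$ and $h_i$ are continuous. It must satisfy $(x_i,u_i)\in Z_i$ with $Z_i$ compact. All coupling constraints are collected in the condition $x\in\mathcal C$.

A *cooperation output* is a $T$-periodic output trajectory $y=(y_1,\dots,y_m)$ from an admissible set $\mathcal Y$. The cooperation objective at time $t$ is

$$W(y,t)=\sum_{j=1}^M w_j(t)W_j(y),\qquad w_j(t)\in[0,1].$$

Typically, $W_j$ belongs to one link, and $w_j(t)=0$ while that link is down. The weights are arbitrary and are not known in advance. For $I\subseteq\{1,\dots,M\}$, let

$$\mathcal A_I=\{y\in\mathcal Y\mid W_j(y)=0\text{ for all }j\in I\}.$$

We abbreviate $\mathcal A_j=\mathcal A_{\{j\}}$ and $\mathcal Y^{\rm c}=\mathcal A_{\{1,\dots,M\}}$.

**Assumption 1.** The set $\mathcal Y$ is compact and convex, and $S\mathcal Y=\mathcal Y$. Each $W_j$ is finite and convex on the whole space, is non-negative on $\mathcal Y$, and satisfies $W_j\circ S=W_j$. Moreover, $\mathcal Y^{\rm c}\ne\emptyset$.

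Up to additive constants, the last condition says that the terms have a common minimizer on $\mathcal Y$. Let $G$ be a Lipschitz constant on $\mathcal Y$ common to all functions $W(\cdot,t)$ under consideration.

**Definition 1.** Term $j$ is *persistent* if $\sum_t w_j(t)=\infty$. A *round* is a nonempty finite time interval such that the set $I$ of terms whose weights sum to at least one on it satisfies $\mathcal A_I=\mathcal Y^{\rm c}$.

For synchronization with weights in $\{0,1\}$, every interval over which the union of the graphs is connected is a round.

## III. Tracking of cooperation outputs

We use references and terminal ingredients as in [3, Assms. 2–5], with a quadratic lower bound on the stage cost.

**Assumption 2.** There are $q,\eta>0$ such that the following hold for all $y\in\mathcal Y$ and all $i$.

a) The block $y_i$ determines a $T$-periodic trajectory $r_i^y=(x_i^y,u_i^y)$ of agent $i$ in $Z_i$ with output $y_i$. It is Lipschitz in $y_i$, and $r_i^{Sy}[k]=r_i^y[k+1]$.

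b) If $\|x_i-x_i^y[0]\|\le\eta$ for all $i$, then $x\in\mathcal C$.

c) The stage cost $\ell_i$ and the terminal cost $V_i^{\rm f}\ge0$ are continuous, and $\ell_i(x_i,u_i,y_i)\ge q\|(x_i,u_i)-r_i^y[0]\|^2$.

d) The terminal sets $\mathcal X_i^{\rm f}(y_i)$ are compact, and their product lies in $\mathcal C$. For each $x_i\in\mathcal X_i^{\rm f}(y_i)$ there is $u_i$ with $(x_i,u_i)\in Z_i$, $f_i(x_i,u_i)\in\mathcal X_i^{\rm f}(Sy_i)$ and

$$V_i^{\rm f}(f_i(x_i,u_i),Sy_i)\le V_i^{\rm f}(x_i,y_i)-\ell_i(x_i,u_i,y_i).$$

Fix a horizon $N\ge1$. The tracking cost along the prediction from $x_i[0]=x_i$ is

$$J_i^{\rm tr}(x_i,u_i,y_i)=\sum_{k=0}^{N-1}\ell_i(x_i[k],u_i[k],S^ky_i)+V_i^{\rm f}(x_i[N],S^Ny_i).$$

An input sequence is *locally feasible* if $(x_i[k],u_i[k])\in Z_i$ for $k<N$ and $x_i[N]\in\mathcal X_i^{\rm f}(S^Ny_i)$. Let $V_i(x_i,y_i)$ be the minimum of $J_i^{\rm tr}$ over such sequences, or $\infty$ if there is none.

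**Assumption 3.** There are $\varepsilon\in(0,\eta\sqrt q]$, $c^{\rm f}>1$ and $L\ge1$ such that the following hold for all $y,\hat y\in\mathcal Y$ and all $i$.

a) If $q\|x_i-x_i^y[0]\|^2\le\varepsilon^2$, then $V_i(x_i,y_i)\le c^{\rm f}q\|x_i-x_i^y[0]\|^2$.

b) If $V_i(x_i,y_i)\le\varepsilon^2$ and $\|\hat y_i-y_i\|\le\varepsilon$, then

$$\sqrt{V_i(x_i,\hat y_i)}\le\sqrt{V_i(x_i,y_i)}+L\|\hat y_i-y_i\|.$$

Lemma 3 below verifies this assumption for the usual quadratic design.

**Remark 1.** Suppose that $y\in\mathcal Y$ and $V_i(x_i,y_i)\le\varepsilon^2$ for all $i$. By Assumption 2c) and d), the individually optimal predictions stay within $\varepsilon/\sqrt q\le\eta$ of the reference for $k=0,\dots,N$. They therefore satisfy the coupling constraints.

## IV. Distributed MPC for cooperation under switching

### A. Distributed MPC scheme

Given $x(t)$ and the previous cooperation output $p(t)\in\mathcal Y$, the agents solve

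$$\min_{u,\;y\in\mathcal Y}\ \sum_{i=1}^mJ_i^{\rm tr}(x_i(t),u_i,y_i)+\lambda(t)\big(\delta\|y-p(t)\|^2+W(y,t)\big)\tag{1}$$

subject to local feasibility and $x[k]\in\mathcal C$ for $k=0,\dots,N$. Here $\delta>0$ and $\lambda(t)\ge1$. We assume that the minimum is attained whenever (1) is feasible, and we allow any minimizer. Its cooperation output is denoted by $y(t)$. The first input $u(t)$ is applied, and $p(t+1)=Sy(t)$.

For constant $\lambda$, this is the scheme of [3] with the quadratic penalty of [3, Lem. 6], applied to the current objective. The penalty is omitted at $t=0$ in [3]. This amounts to taking $p(0)$ to be the minimizer of the unpenalized problem, so it is covered by allowing any $p(0)\in\mathcal Y$.

Links that carry constraints must remain available. If there are no coupling constraints and $\mathcal Y$ is a product, (1) splits over the connected components of the current graph.

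### B. Example: Instability under slow switching

We first show that a condition on the penalty weight is unavoidable. Identify $\mathbb R^2$ with $\mathbb C$ and let $T=1$. Consider $m=2n$ agents labelled $(\pm,k)$, with $k$ taken modulo $n$. Their dynamics are

$$x^+=ax+u,\qquad a=\pm\mathrm i,\qquad |x|\le2,\quad|u|\le2,$$

and their output is $x$. The references are $x^y=y$ and $u^y=(1-a)y$ with $|y|\le1$. We choose

$$\ell=\tfrac12|x-y|^2+|u-u^y|^2,\qquad V^{\rm f}=|x-y|^2,$$

and the terminal set $|x-y|\le1$. Assumption 2 holds with the terminal controller $u=u^y-a(x-y)/2$, and Assumption 3 follows from Lemma 3. The constants do not depend on $m$.

Each active link contributes $|y_i-y_j|^2$ to the objective. Time is divided into phases of $\tau$ steps. In phase $s=0,1,\dots$, agent $(+,k)$ is linked only to $(-,k+s)$. The union of two consecutive graphs is connected.

**Proposition 1.** Let $m\ge8$ be even, let $\lambda$ be constant, and suppose that

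$$\lambda\delta<\frac{2\cot(\pi/m)-4}{5}.\tag{2}$$

Then, for every $N\ge1$ and all sufficiently large $\tau$, the set of synchronized states, on which all $x_i$ and $p_i$ coincide, is unstable.

*Proof.* Near the origin the constraints are inactive, so we study the unconstrained problem. The function $V^{\rm f}$ solves the Bellman equation, and the terminal controller is optimal. With $\theta=\lambda\delta$, a linked pair $i,j$ therefore obeys

$$(y_i-x_i)+\theta(y_i-p_i)=\lambda(y_j-y_i),\qquad x_i^+=y_i+\tfrac{a_i}{2}(x_i-y_i),\qquad p_i^+=y_i.\tag{3}$$

This defines a complex-linear map $F$ on $\xi=(x_+,p_+,x_-,p_-)$. Since $x_i^+-x_i=(1-a_i/2)(y_i-x_i)$, adding the first equation for both agents shows that

$$\varphi(\xi)=\sum_{\pm}\Big(\frac{x_\pm}{1\mp\mathrm i/2}+\theta p_\pm\Big)$$

is conserved.

While the link is fixed, the optimal cost decreases in each step by at least the stage cost plus $\theta\|y-p\|^2$. Hence $x-y\to0$ and $y-p\to0$, and (3) gives $y_+-y_-\to0$. It follows that $F^\tau$ converges to the map $\Pi\xi=\mathbf 1\varphi(\xi)/\varphi(\mathbf 1)$, where $\mathbf 1=(1,1,1,1)$.

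Put $\beta=2\pi/m$ and $\zeta=e^{2\mathrm i\beta}$. Consider states in which the variables of $(\pm,k)$ equal $\zeta^k$ times those of $(\pm,0)$. This form is preserved by linearity. The state $\xi_s$ of the pair containing $(+,0)$ at the start of phase $s$ satisfies

$$\xi_{s+1}=RF^\tau\xi_s,\qquad R=\operatorname{diag}(1,1,\zeta,\zeta).$$

Let $c_\pm=\theta+(4\pm2\mathrm i)/5$. These numbers have arguments $\pm\alpha$, where $\tan\alpha=2/(5\theta+4)$. The matrix $R\Pi$ has the eigenvalue

$$\frac{c_++\zeta c_-}{c_++c_-}=e^{\mathrm i\beta}\,\frac{\cos(\beta-\alpha)}{\cos\alpha}.$$

Condition (2) means that $\alpha>\beta/2$, so this eigenvalue has modulus greater than one. For large $\tau$, the same holds for an eigenvalue of $RF^\tau$.

Solutions that start on the corresponding eigenvector, arbitrarily close to the origin, thus leave a fixed ball in which the constraints are inactive. Since $\sum_k\zeta^k=0$, they are orthogonal to the synchronized states. Their distance from that set therefore equals their norm. ∎

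For instance, eight agents are destabilized whenever $\lambda\delta<0.16$. For any fixed weights, a large enough network is destabilized.

### C. Guaranteed achievement of the persistent tasks

We remove the periodic motion by setting

$$z(t)=S^{-t}p(t),\qquad\Delta(t)=z(t+1)-z(t).$$

Then $y(t)=S^tz(t+1)$ and $\|\Delta_i(t)\|=\|y_i(t)-p_i(t)\|$. Tracking errors before and after the optimization are measured by

$$v_i(t)=\sqrt{V_i(x_i(t),p_i(t))},\qquad e_i(t)=\sqrt{J_i^{\rm tr}},$$

where $J_i^{\rm tr}$ is evaluated at the solution of (1). We call a time $t$ *settled* if $\|v(t)\|\le\varepsilon/2$.

By compactness, the total tracking cost of feasible predictions has an upper bound $\bar J$. Define

$$\gamma=\sqrt{1-1/c^{\rm f}},\qquad K=\frac{L}{1-\gamma},\qquad t_0=\Big\lfloor\frac{8c^{\rm f}\bar J}{\varepsilon^2}\Big\rfloor+1,$$

$$\delta_0=\max\Big\{4K^2,\ \frac{4KG}{\varepsilon},\ \frac{2c^{\rm f}G^2}{\varepsilon^2}\max_{t\le t_0}\lambda(t)\Big\}.$$

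The first lemma shows that, after a bounded transient, the references perform proximal steps with a small perturbation.

**Lemma 1.** Let Assumptions 1–3 hold, let $\delta\ge\delta_0$, and let (1) be feasible at $t=0$. Then (1) is feasible at all times, $t_0$ is settled, and every time after a settled time is settled. At each settled time,

$$e_i(t)\le v_i(t)+L\|\Delta_i(t)\|,\qquad v_i(t+1)\le\gamma e_i(t).\tag{4}$$

At such a time there are also $g_j(t)\in\partial W_j(z(t+1))$ and a vector $d(t)$ such that

$$\Big\langle\Delta(t)+\sum_j\frac{w_j(t)}{2\delta}g_j(t)+d(t),\ z(t+1)-s\Big\rangle\le0\quad\text{for all }s\in\mathcal Y,\tag{5}$$

$$\|d_i(t)\|\le\frac{L\,e_i(t)}{\lambda(t)\delta}.\tag{6}$$

*Proof.* Shift the optimal inputs and append the inputs from Assumption 2d). Together with $p(t+1)$, this is a feasible candidate at time $t+1$. Its tracking cost for agent $i$ is at most $e_i(t)^2-\ell_i(t)$, where $\ell_i(t)=\ell_i(x_i(t),u_i(t),y_i(t))$. This proves recursive feasibility and

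$$v_i(t+1)^2\le e_i(t)^2-\ell_i(t).\tag{7}$$

Let $\ell(t)=\sum_i\ell_i(t)$. Comparing with this candidate and using $Gr-\delta r^2\le G^2/(4\delta)$ for all real $r$, we obtain

$$\|e(t+1)\|^2\le\|e(t)\|^2-\ell(t)+\frac{\varepsilon^2}{8c^{\rm f}}\qquad\text{for }t<t_0.$$

By the choice of $t_0$, some $t<t_0$ has $\ell(t)\le\varepsilon^2/(4c^{\rm f})$. Assumption 3a) and Remark 1 then give $\|e(t)\|^2\le c^{\rm f}\ell(t)\le\varepsilon^2/4$. By (7), $t+1$ is settled.

Now let $t$ be any settled time. By Remark 1, $p(t)$ is feasible in (1) with tracking cost $\|v(t)\|^2$. Hence $\delta\|\Delta\|^2\le\|v\|^2+G\|\Delta\|$, and

$$\|\Delta(t)\|\le\frac{\|v(t)\|}{\sqrt\delta}+\frac G\delta\le\frac{\varepsilon}{2K}.$$

Assumption 3b) gives $\sqrt{V_i(x_i(t),y_i(t))}\le v_i(t)+L\|\Delta_i(t)\|<\varepsilon$. By Remark 1 and optimality, $e_i(t)^2=V_i(x_i(t),y_i(t))$ for every $i$. This is the first inequality in (4). Assumption 3a) gives $e_i(t)^2\le c^{\rm f}\ell_i(t)$, so (7) yields the second. Consequently,

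$$\|v(t+1)\|\le\frac{\gamma\varepsilon}{2}+\frac{L\varepsilon}{2K}=\frac\varepsilon2 .$$

Finally, consider the convex function

$$y\mapsto\sum_i\big(e_i(t)+L\|y_i-y_i(t)\|\big)^2+\lambda(t)\big(\delta\|y-p(t)\|^2+W(y,t)\big).$$

For $y\in\mathcal Y$ near $y(t)$, Assumption 3b) and Remark 1 show that it bounds the cost of a feasible point of (1) from above. At $y(t)$ it equals the optimal cost. Thus $y(t)$ minimizes it over $\mathcal Y$. The subgradients of the first sum at $y(t)$ have blocks of norm at most $2Le_i(t)$. Dividing the optimality condition by $2\lambda(t)\delta$ and applying $S^{-t}$ gives (5) and (6). ∎

Two consequences will be used repeatedly. First, summing (4) over a finite interval that starts at a settled time $a$ gives

$$\sum_t\|e(t)\|\le K\Big(\|v(a)\|+\sum_t\|\Delta(t)\|\Big).\tag{8}$$

The same holds with $\|\cdot\|_1$ in place of $\|\cdot\|$. By Minkowski's inequality, it also holds with both sums replaced by $\ell^2$ norms over time.

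Second, for $s\in\mathcal Y^{\rm c}$, convexity gives $\langle g_j(t),z(t+1)-s\rangle\ge W_j(z(t+1))$. Hence (5) implies

$$\|z(t+1)-s\|^2+\|\Delta(t)\|^2+\frac{W(z(t+1),t)}{\delta}\le\|z(t)-s\|^2+2\|d(t)\|\,\|z(t+1)-s\|.\tag{9}$$

Inequality (9) controls only the squares of the steps, whereas the perturbation is linear in them. The next assumption closes this gap.

**Assumption 4.** There is $\kappa\ge1$ such that, for all $y\in\mathcal Y$:

a) $|y|_{\mathcal A_I}\le\kappa\max_{j\in I}|y|_{\mathcal A_j}$ for every nonempty $I$;

b) $\|g\|\,|y|_{\mathcal A_j}\le\kappa\langle g,y-s\rangle$ for all $j$, $g\in\partial W_j(y)$ and $s\in\mathcal A_j$.

Part a) is a linear form of the innate regularity of [11]. Part b) says that each term pulls towards its zero set at an angle bounded away from $90^\circ$.

**Lemma 2.** Let Assumptions 1 and 4 hold. Define $\Gamma_0=1$, $\Gamma_{k+1}=540\kappa^8\Gamma_k^3$ and $\Gamma=4\Gamma_M$. Every sequence in $\mathcal Y$ that satisfies (5) on a finite interval starting at $a$ obeys

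$$\sum_t\|\Delta(t)\|\le\Gamma\Big(|z(a)|_{\mathcal Y^{\rm c}}+\sum_t\|d(t)\|\Big).$$

The proof is in the appendix. Its induction over subfamilies follows an idea of Güntürk and Thao [12], who treat unperturbed relaxed projections onto subspaces with relaxation parameters bounded away from zero. Here the bound must tolerate perturbations and must not depend on the step sizes $w_j/(2\delta)$. Otherwise, increasing $\delta$ need not reduce the loop gain.

We can now state the main result.

**Theorem 1.** Let Assumptions 1–4 hold, let $\lambda$ be constant, and let

$$\delta\ge\delta_0,\qquad\lambda\delta\ge2LK\Gamma.$$

Then there are $C>0$ and $\varrho\in(0,1)$ such that the following hold for every weight signal and every initial condition for which (1) is feasible.

1. The closed loop satisfies all constraints. There is $y^\infty\in\mathcal Y$ with $W_j(y^\infty)=0$ for every persistent $j$ such that
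$$(x(t),u(t))-r^{y^\infty}[t]\to0.$$
In particular, the outputs converge to the periodic trajectory $y^\infty$.

2. Every $y^*\in\mathcal Y^{\rm c}$ is stable. More precisely, if $\chi(t)=\|x(t)-x^{y^*}[t]\|+\|p(t)-S^ty^*\|$ and $\chi(0)\le1/C$, then $\chi(t)\le C\chi(0)$ for all $t$.

3. The total reference change and the total cooperation cost satisfy
$$\sum_{t=0}^\infty\big(\|y(t)-p(t)\|+W(y(t),t)\big)\le C.$$

4. Suppose also that $W_j(y)\ge\mu|y|_{\mathcal A_j}^2$ on $\mathcal Y$ for some $\mu>0$ and all $j$. If $\{0,\dots,t-1\}$ contains $n$ disjoint rounds, then
$$\|(x(t),u(t))-r^{y^\infty}[t]\|\le C\varrho^{\,n}.$$

*Proof.* The constants $C_1,\dots,C_4$ below are independent of the signal and the initial condition. For a settled time $a$, put

$$\Psi(a)=|z(a)|_{\mathcal Y^{\rm c}}+\|v(a)\|.$$

This quantity is at most $\operatorname{diam}\mathcal Y+\varepsilon/2$. On any finite interval starting at $a$, Lemma 2, (6) and (8) give

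$$\sum_t\|\Delta(t)\|\le\Gamma|z(a)|_{\mathcal Y^{\rm c}}+\tfrac12\Big(\|v(a)\|+\sum_t\|\Delta(t)\|\Big).$$

We absorb the last sum, use (8) again and let the interval grow. This yields

$$\sum_{t\ge a}\big(\|\Delta(t)\|+\|e(t)\|\big)\le C_1\Psi(a).\tag{10}$$

Let $s\in\mathcal Y^{\rm c}$ be nearest to $z(a)$. Then $\|z(t)-s\|\le(1+C_1)\Psi(a)$ for $t\ge a$. Summing (9) and using (6) and (10) gives

$$\sum_{t\ge a}W(z(t+1),t)\le C_2\Psi(a)^2.\tag{11}$$

Claim 3 follows with $a=t_0$, since the first $t_0$ terms are bounded by compactness.

By (10), $z(t)$ converges to some $y^\infty\in\mathcal Y$. If $W_j(y^\infty)>0$, then (11) forces $\sum_tw_j(t)<\infty$. Assumption 2 gives

$$\|(x(t),u(t))-r^{z(t+1)}[t]\|\le\|e(t)\|/\sqrt q.\tag{12}$$

Since $e(t)\to0$ and the reference map is Lipschitz, claim 1 follows. By (10) and (12), the error in claim 4 is at most $C_3\Psi(a)$ for all $t\ge a$.

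For claim 2, note that $\|x(0)-x^{p(0)}[0]\|$ is at most a constant times $\chi(0)$. If $\chi(0)$ is small, Assumption 3a) shows that time $0$ is settled and that $\Psi(0)$ is at most a constant times $\chi(0)$. The claim follows from (10) and (12).

For claim 4, consider a round that starts at or after $a$ and has last time $b-1$. Let $I$ be its index set from Definition 1, and let $\Omega$ be the sum of $W(z(t+1),t)$ over it. For each $j\in I$, some time $t$ in the round has $\mu|z(t+1)|_{\mathcal A_j}^2\le\Omega$. Assumption 4a) and (4) give

$$\Psi(b)\le\kappa\Big(\sqrt{\Omega/\mu}+\sum_{t\text{ in the round}}\|\Delta(t)\|\Big)+\|e(b-1)\|.$$

By (10) and (11), the sum of $\Psi(b)^2$ over disjoint such rounds is at most $C_4\Psi(a)^2$. Among any $\lceil4C_4\rceil$ of them, one therefore has $\Psi(b)\le\Psi(a)/2$. We iterate this argument from $a=t_0$. At most $t_0$ disjoint rounds start before $t_0$, so claim 4 follows. ∎

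Assumption 4 can be dropped if the scaling grows, for example as $\lambda(t)=t+1$.

**Theorem 2.** Let Assumptions 1–3 hold. Suppose that $\sigma=(\sum_t\lambda(t)^{-2})^{1/2}$ is finite and that $\delta\ge\max\{\delta_0,4LK\sigma\}$. Then claims 1 and 2 of Theorem 1 hold for every weight signal and every feasible initial condition.

*Proof.* Fix a finite interval starting at a settled time $a$, and let $s\in\mathcal Y^{\rm c}$. Write $r=\|z(a)-s\|$ and $E=\sum_t\|d(t)\|$. By (9), the distance to $s$ grows by at most $2\|d(t)\|$ per step, so it is at most $r+2E$. Summing (9) gives

$$\sum_t\Big(\|\Delta(t)\|^2+\frac{W(z(t+1),t)}{\delta}\Big)\le(r+2E)^2.$$

The Cauchy–Schwarz inequality, (6) and the $\ell^2$ form of (8) give $E\le\frac14(\|v(a)\|+r+2E)$. Hence $E\le\frac12(\|v(a)\|+r)$ on every such interval.

It follows that $\|z(t)-s\|$ and $\|e(t)\|$ are bounded by a constant times $\|v(a)\|+r$. Claim 2 follows as before with $s=y^*$. Moreover, $\|d(t)\|$ and $W(z(t+1),t)$ are summable, and $\Delta(t)$ and $e(t)$ tend to zero.

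For convergence, we use a localization argument of the kind known from block-iterative projection methods [13]. Let $y^\infty$ be a cluster point of $z$. Choose $\rho>0$ such that every term with $W_j(y^\infty)>0$ is bounded away from zero within distance $\rho$ of $y^\infty$. Whenever $z(t+1)$ lies in this ball, the weights of these terms are at most a constant times $W(z(t+1),t)$.

Now take $s=y^\infty$ in (5). The remaining terms contribute non-negatively, and all subgradients are bounded on $\mathcal Y$. There is thus a summable sequence $b(t)\ge0$ such that

$$\|z(t+1)-y^\infty\|\le\|z(t)-y^\infty\|+b(t)$$

whenever $z(t+1)$ lies in the ball.

Given $0<\rho'<\rho/2$, choose $t_1$ with $\|z(t_1)-y^\infty\|+\sum_{t\ge t_1}b(t)<\rho'$ and $\|\Delta(t)\|<\rho/2$ for $t\ge t_1$. By induction, $\|z(t)-y^\infty\|<\rho'$ for all $t\ge t_1$. Hence $z(t)\to y^\infty$, and claim 1 follows as in Theorem 1. ∎

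### D. Design of sufficient ingredients

Assumption 3 can be verified without any smoothness of the dynamics.

**Lemma 3.** Let Assumption 2 hold. Suppose that there are $c^{\rm b},c>0$ such that each $\mathcal X_i^{\rm f}(y_i)$ contains the ball of radius $c^{\rm b}$ around $x_i^y[0]$, with $V_i^{\rm f}\le c\|x_i-x_i^y[0]\|^2$ on that ball. Suppose also that $\sqrt{\ell_i}$ and $\sqrt{V_i^{\rm f}}$ are $L_0$-Lipschitz in $y_i$ for $(x_i,u_i)\in Z_i$. Then Assumption 3 holds.

*Proof.* Let $L_r$ be a Lipschitz constant of the reference maps. Choose $\varepsilon\le\eta\sqrt q$ with $\varepsilon/\sqrt q+L_r\varepsilon\le c^{\rm b}$. In part a), the state lies in the terminal set, and Assumption 2d) gives $V_i\le V_i^{\rm f}$. Thus $c^{\rm f}=\max\{2,c/q\}$ works.

In part b), keep the input sequence that is optimal for $y_i$. Its terminal state lies within $\varepsilon/\sqrt q+L_r\varepsilon$ of $x_i^{\hat y}[N]$, so it is locally feasible for $\hat y_i$. The triangle inequality in $\mathbb R^{N+1}$ gives the claim with $L=\max\{1,\sqrt{N+1}\,L_0\}$. ∎

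This covers positive definite quadratic stage costs with quadratic terminal costs and ellipsoidal terminal sets as in [14]. The terminal weight matrix should be positive definite and Lipschitz in the reference.

**Lemma 4.** Let Assumption 1 hold with $\mathcal Y$ a polytope. Let $W_j(y)=\phi_j(|B_jy|_{\mathcal P_j})$, where $B_j$ is a matrix, $\mathcal P_j$ is a polyhedron, and $\phi_j:[0,\infty)\to[0,\infty)$ is convex and vanishes exactly at zero. Then Assumption 4 holds.

*Proof.* By Hoffman's bound [15], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. This gives part a). It also gives $|y|_{\mathcal A_j}\le c\,|B_jy|_{\mathcal P_j}$ on $\mathcal Y$ for some $c>0$.

For $y\in\mathcal A_j$, part b) follows from convexity. Otherwise, every subgradient has the form $g=\alpha B_j^\top\nu$, where $\alpha\ge0$ and $\nu$ is the unit vector pointing to $B_jy$ from its projection onto $\mathcal P_j$. Then $\|g\|\le\alpha\|B_j\|$ and $\langle g,y-s\rangle\ge\alpha|B_jy|_{\mathcal P_j}$ for $s\in\mathcal A_j$. This proves part b). ∎

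Lemma 4 includes synchronization, prescribed offsets, prescribed phase shifts and polyhedral target regions. The penalties may be quadratic, pseudo-Huber or nonsmooth.

## V. Bounds on the penalty weight for synchronization

The constant $\Gamma$ grows doubly exponentially in the number of terms. For synchronization, a direct argument gives the optimal order. Let

$$\mathcal Y=\mathcal Y_0^m,\qquad W(y,t)=\sum_{i<j}w_{ij}(t)\|y_i-y_j\|^2,\qquad\sum_{j\ne i}w_{ij}(t)\le\bar w,\tag{13}$$

where $w_{ij}=w_{ji}$. The set $\mathcal Y_0$ is nonempty, compact, convex and shift-invariant, with diameter $R_0$.

**Theorem 3.** Let Assumptions 2 and 3 hold in the setting (13), and let $\lambda$ be constant. Suppose that

$$\delta\ge m\cdot\max\Big\{4K^2,\ \frac{8K\bar wR_0}{\varepsilon},\ \frac{8c^{\rm f}\lambda\bar w^2R_0^2}{\varepsilon^2}\Big\}.\tag{14}$$

Then all four claims of Theorem 1 hold for every weight signal satisfying (13). In particular, the outputs synchronize on one periodic trajectory whenever the persistent links form a connected graph.

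*Proof.* We may take $G=2\bar wR_0\sqrt m$, so (14) implies $\delta\ge\delta_0$ and $\lambda\delta\ge2LKm$. We use the potential $\Phi(z)=\sum_{i<j}\|z_i-z_j\|$, whose scalar version appears in the analysis of gossip algorithms [16].

Fix a settled time and write $z=z(t)$ and $z^+=z(t+1)$. Let $\mathcal L$ be the graph Laplacian with weights $\omega_{ij}=w_{ij}(t)/\delta$, acting blockwise. Inequality (5) says that

$$(\mathrm{Id}+\mathcal L)z^+=z-d-n,$$

where $n_i$ lies in the normal cone of $\mathcal Y_0$ at $z_i^+$. Put $\hat z=(\mathrm{Id}+\mathcal L)^{-1}z$. This inverse is a stochastic matrix, so $\hat z_i\in\mathcal Y_0$.

Let $\nu(b)=b/\|b\|$ and $\nu(0)=0$. This map is monotone, since it selects subgradients of the norm. The difference $b=z^+-\hat z$ satisfies $b+\mathcal Lb+n=-d$. Take the inner product of block $i$ with $\nu(b_i)$ and sum over $i$. We have $\langle n_i,b_i\rangle\ge0$ and

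$$\sum_i\langle\nu(b_i),(\mathcal Lb)_i\rangle=\sum_{i<j}\omega_{ij}\langle\nu(b_i)-\nu(b_j),b_i-b_j\rangle\ge0.$$

Hence $\|z^+-\hat z\|_1\le\|d\|_1$.

The vector with blocks $\pi_i=\sum_k\nu(\hat z_i-\hat z_k)$ is a subgradient of $\Phi$ at $\hat z$. In $\langle\pi_i-\pi_j,\hat z_i-\hat z_j\rangle$, every index $k$ contributes a non-negative amount, and $k=i$ and $k=j$ each contribute $\|\hat z_i-\hat z_j\|$. Since $z-\hat z=\mathcal L\hat z$,

$$\Phi(z)-\Phi(\hat z)\ge\langle\pi,\mathcal L\hat z\rangle\ge2\sum_{i<j}\omega_{ij}\|\hat z_i-\hat z_j\|\ge\|z-\hat z\|_1.$$

The function $\Phi$ is $(m-1)$-Lipschitz with respect to $\|\cdot\|_1$. Combining these estimates gives

$$\|\Delta(t)\|_1\le\Phi(z(t))-\Phi(z(t+1))+m\|d(t)\|_1.$$

Sum this from a settled time $a$, and use (6), the $\|\cdot\|_1$ form of (8) and $\lambda\delta\ge2LKm$. We obtain

$$\sum_{t\ge a}\|\Delta(t)\|_1\le2\Phi(z(a))+\|v(a)\|_1.$$

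Since $\Phi$ is Lipschitz and vanishes on $\mathcal Y^{\rm c}$, this and (8) prove (10).

After (10), the proof of Theorem 1 needs only part a) of Assumption 4. That part holds here: projection onto $\mathcal A_I$ averages over connected components, and two agents in a component are joined by at most $m-1$ links. Finally, $\|y_i-y_j\|^2=2|y|_{\mathcal A_{ij}}^2$ gives the growth condition in claim 4. ∎

The agents of Section IV-B fit (13) with $\bar w=1$ and $R_0=2$. For fixed $N$ and $\lambda$, the bounds (2) and (14) therefore show that the threshold for stability under all switching signals is of exact order $m$.

**Remark 2.** The connectivity condition cannot be weakened. Suppose that the weights lie in $\{0,1\}$, that $R_0>0$, and that the persistent links form a disconnected graph. Start after the last activation of any other link, with each component following a different reference exactly. The cost in (1) is then zero at all times, and the agents never synchronize.

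## VI. A non-convex example

The last sentence of [3, Thm. 3] asserts convergence to a single trajectory. The proof there shows that the reference increments tend to zero, which does not imply convergence. The following example adapts the spiral construction for gradient flows discussed in [17].

**Proposition 2.** There are two linear agents with quadratic costs and a fixed smooth objective such that, for every $\delta>0$, Assumptions 1–9 of [3] hold and some closed-loop solutions converge to no periodic trajectory.

*Proof.* Let $T=N=\lambda=1$ and $x_i^+=u_i$, with scalar output $x_i$ and $Z_i=[-3,3]^2$. Use $\ell_i=(x_i-y_i)^2+(u_i-y_i)^2$ and $V_i^{\rm f}=(x_i-y_i)^2$, with terminal set $|x_i-y_i|\le1$. Let $\mathcal Y$ be the disc of radius two. In polar coordinates $(r,\vartheta)$, put $W=0$ for $r\le1$ and

$$W=\exp\big(-s-2+2\sin(s-\vartheta)\big),\qquad s=\frac1{r-1},\qquad\text{for }r>1.$$

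Only [3, Assm. 7] needs checking. For $r>1$ and $\theta\in[0,1]$, increase both $s$ and $\vartheta$ by $\theta W(y)\le1$. This multiplies $W$ by $e^{-\theta W(y)}$ and produces $\hat y\in\mathcal Y$ with

$$\|\hat y-y\|\le3\theta W(y),\qquad W(\hat y)-W(y)\le-\tfrac12\theta W(y)^2.\tag{15}$$

That assumption therefore holds with $\psi=W/2$, $c_\psi=6$ and $\omega=2$.

Start with $x(0)=p(0)$ and $1<\|x(0)\|\le2$. Then $x(t)=p(t)$ for all $t$, and $x(t+1)$ minimizes $(1+\delta)\|y-x(t)\|^2+W(y)$ over $\mathcal Y$. Omitting the penalty at $t=0$ changes nothing below. The values $W(x(t))$ are non-increasing, and the steps are square summable. Moreover, with $s=s(t)$,

$$\|x(t+1)-x(t)\|\le e^{-s/2}\le\frac{2}{es}.$$

Thus the state never enters the unit disc, and $|s(t+1)-s(t)|\le4s^2e^{-s/2}$.

Every cluster point $\bar x$ minimizes $(1+\delta)\|y-\bar x\|^2+W(y)$. By (15) with small $\theta$, this forces $W(\bar x)=0$. Hence $s(t)\to\infty$ with increments tending to zero.

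Suppose that $x(t)$ converges, with limiting angle $\bar\vartheta$. For large $k$, consider the first times at which $s(t)$ exceeds $\bar\vartheta+2\pi k-\pi/2$ and $\bar\vartheta+2\pi k+\pi/2$. Between these times, $\log W(x(t))$ increases by $4-\pi+o(1)>0$, a contradiction. Since the steps vanish, convergence to a nonconstant periodic trajectory is also impossible. ∎

The example does not affect the set stability in [3, Thm. 3].

## VII. Conclusion

For regular convex tasks with a common solution, fixed constraints and tracking costs of quadratic type, the scheme of [3] tolerates arbitrary switching once the penalty on reference changes is large enough. The size of this penalty is irrelevant for stability on a fixed graph, but under switching it must in the worst case grow linearly with the number of synchronizing agents. Switching constraints and directed links are not covered. It remains open whether Assumption 4 can be dropped while the scaling is kept constant.

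## Appendix: Proof of Lemma 2

Put $\alpha_j(t)=w_j(t)\|g_j(t)\|/(2\delta)$. For an index set $I$, define

$$D_I(t)=\|\Delta(t)\|^2+\frac2\kappa\sum_{j\in I}\alpha_j(t)\,|z(t+1)|_{\mathcal A_j},\qquad E_I(t)=\|d(t)\|+\sum_{j\notin I}\alpha_j(t).$$

Terms outside $I$ are thus counted as perturbations. By (5) and Assumption 4b), every $s\in\mathcal A_I$ satisfies

$$\|z(t+1)-s\|^2+D_I(t)\le\|z(t)-s\|^2+2E_I(t)\|z(t+1)-s\|.\tag{16}$$

For a given subinterval, let $\Lambda$, $D$ and $E$ denote the sums of $\|\Delta(t)\|$, $D_I(t)$ and $E_I(t)$ over it. We prove by induction on $|I|$ that every subinterval satisfies

$$\Lambda\le\Gamma_{|I|}\big(\sqrt D+E\big).\tag{17}$$

For $I=\emptyset$, taking $s=z(t)$ in (5) gives $\|\Delta(t)\|\le E_\emptyset(t)$, as required. Now let $|I|=k+1$, and put $B=3\kappa^2\Gamma_k$.

*Step 1: Decrease of the distance.* Let $\rho(t)=|z(t)|_{\mathcal A_I}$ and $H(t)=\rho(t)-\rho(t+1)+2E_I(t)$. Choose $s\in\mathcal A_I$ nearest to $z(t)$, and put $r=\|z(t+1)-s\|\ge\rho(t+1)$. By (16),

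$$(r-E_I(t))^2+D_I(t)\le(\rho(t)+E_I(t))^2.$$

Hence $r\le\rho(t)+2E_I(t)$, so $H(t)\ge0$. Factoring the difference of squares gives

$$D_I(t)\le(\rho(t)+r)(\rho(t)+2E_I(t)-r)\le2(\rho(t)+E_I(t))H(t).$$

Consider a subinterval with initial distance $\rho$, and let $H$ be the sum of $H(t)$ over it. On it, $\rho(t)+E_I(t)\le\rho+2E$. Therefore

$$D\le2(\rho+2E)H,\qquad H\le\rho+2E.\tag{18}$$

*Step 2: A bound on each block.* Divide the given subinterval into consecutive blocks. A block with initial distance $\rho$ ends with the first step after which its path length exceeds $\rho/(2\kappa)$. We then call it complete. Only the last block can be incomplete. We claim that every block satisfies

$$\Lambda\le B\big(\sqrt D+E\big).\tag{19}$$

The last step of the block has length at most $\sqrt D$. The preceding steps have total length $\Lambda'\le\rho/(2\kappa)$. If $\rho\le\sqrt D$, then (19) follows at once.

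Otherwise, Assumption 4a) provides $j\in I$ such that the initial point has distance at least $\rho/\kappa$ from $\mathcal A_j$. For each of the preceding steps, $|z(t+1)|_{\mathcal A_j}\ge\rho/(2\kappa)$. Summing over these steps gives

$$\sum_t\alpha_j(t)\le\frac{\kappa^2D}{\rho}\le\kappa^2\sqrt D.$$

We apply the induction hypothesis for $I\setminus\{j\}$ to these steps. Since $D_{I\setminus\{j\}}\le D_I$ and $E_{I\setminus\{j\}}=E_I+\alpha_j$, it yields

$$\Lambda'\le\Gamma_k\big((1+\kappa^2)\sqrt D+E\big).$$

Adding the last step proves (19).

*Step 3: Summation over the blocks.* A complete block has $\rho<2\kappa\Lambda$. By (18), it satisfies $D\le4\kappa(\Lambda+E)H$, and hence

$$B\sqrt D\le\tfrac12(\Lambda+E)+2\kappa B^2H.$$

Inserting this into (19) gives

$$\Lambda\le4\kappa B^2H+3BE,$$

and this bound is additive over blocks.

Now let $\Lambda$, $D$, $E$ and $\rho$ refer to the whole subinterval. If no block is complete, (19) proves (17). Otherwise the first block is complete, and (19) gives $\rho\le2\kappa B(\sqrt D+E)$. We sum over the complete blocks using (18), and apply (19) to the incomplete block, if there is one. This yields

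$$\Lambda\le4\kappa B^2(\rho+2E)+3BE+B\big(\sqrt D+E\big)\le20\kappa^2B^3\big(\sqrt D+E\big).$$

Since $20\kappa^2B^3=\Gamma_{k+1}$, the induction is complete.

Finally, take $I=\{1,\dots,M\}$. Then $E=\sum_t\|d(t)\|$ and $\rho=|z(a)|_{\mathcal Y^{\rm c}}$. By (18), $\sqrt D\le\sqrt2(\rho+2E)$. Thus (17) gives $\Lambda\le4\Gamma_M(\rho+E)$. ∎
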